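# When Is Hidden Action Free? A Dichotomy and a Black-Box Reduction for Private-Cost Contracts without Limited Liability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who buys effort from agents with private costs, and who can see what they do, maximizes revenue by following Myerson's rule. Alon, Dütting and Talgam-Cohen showed that with a hidden action, a monotone rule need not be implementable. They proved that Myerson's rule is nevertheless implementable for uniform costs, and asked what happens for other distributions.

We determine the priors for which Myerson's rule is always implementable, among all priors with a positive continuous density on an interval. We allow any number of risk-neutral agents with independent costs, and arbitrary joint production. The answer depends on the elasticity $cg(c)/G(c)$ of the prior. If it is nonincreasing, Myerson's rule is implementable in every instance and, when negative payments are allowed, earns the full observable-action revenue. For every other prior the rule fails with one agent and four actions. With $N$ agents, the best contract can then earn as little as an $e^{-\Omega(N)}$ fraction of that revenue.

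We then extend the Hartline–Lucier reduction to hidden actions. For bounded instances with oracle access to expected rewards and priors, any algorithm can be turned in polynomial time into a contract that is exactly truthful and obedient in the Bayesian sense. The additive loss is $\varepsilon$. This holds for welfare under every prior, and for revenue under nonincreasing elasticity with negative payments allowed. The contract uses rare secret audits, whose payments may be exponentially large.

## 1 Introduction

Single-parameter Bayesian mechanism design rests on two general theorems. Myerson [17] showed that maximizing virtual welfare maximizes revenue, whatever the feasibility constraints. Hartline and Lucier [13] showed that when this maximization is intractable, any approximation algorithm can be made incentive compatible at almost no loss. Together, these theorems reduce mechanism design to algorithm design.

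Both assume that the designer can enforce the allocation. A principal who allocates effort usually cannot. She recommends actions, sees a noisy outcome, and pays.

**Double deviations.** Alon, Dütting and Talgam-Cohen [1] proposed the natural single-parameter model of this situation. The agent's action is hidden, and his cost per unit-of-effort is private. He can misreport his cost and then disobey, and as a result monotonicity no longer implies implementability. They showed that Myerson's rule is still implementable for uniform costs. Their main open question is whether this extends to other priors. In particular, they ask whether it extends to regular priors when actions have diminishing marginal returns.

Later work found an instance in which the rule fails [2], and proved strong hardness results for deterministic contracts under limited liability [8]. It remained unknown for which priors the Myersonian approach works. We settle this, and we recover both general theorems in a model with many agents and arbitrary joint production.

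**Implementability vs. revenue.** As noted in [1], implementability does not depend on limited liability, because a constant can be added to all payments. Revenue does depend on it. Our positive results on revenue allow negative payments, subject to individual rationality. Proposition 3.5 shows that this is necessary, even for one agent, unless the prior is a power law. Our negative results hold against randomized contracts with negative payments, and hence also under limited liability.

| | Observable actions | Hidden actions |
|---|---|---|
| Optimal revenue by virtual welfare | Myerson [17] | Uniform prior, one agent [1]; Theorem 3.1 |
| Reduction to algorithm design | Hartline and Lucier [13] | Theorem 4.1 |

*Table 1: The two general theorems and their counterparts with hidden actions.*

### 1.1 Our Results

All priors in this paper have a positive continuous density on an interval, and types are independent. The *elasticity* of a prior $G$ with density $g$ is $\eta(c)=cg(c)/G(c)$.

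**Theorem** (Dichotomy; see Theorem 3.1). *If all priors have nonincreasing elasticity, Myerson's rule is implementable in every instance. With negative payments allowed, a deterministic ex post incentive compatible contract earns the optimal observable-action revenue.*

*For every other prior, Myerson's rule is unimplementable in some single-agent instance with four actions and diminishing marginal returns. There are also $N$-agent instances in which every contract earns at most an $e^{-\Omega(N)}$ fraction of the observable-action revenue.*

The first class contains all uniform, exponential, gamma, Weibull, lognormal and Pareto distributions. It does not contain all regular distributions, nor even all those with a log-concave density. The worst-case fraction of revenue that survives hidden action is either one or zero, depending on the prior.

The optimal contract requires exact maximization of virtual welfare, which is often NP-hard. Our second result removes this requirement.

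**Theorem** (Black-box reduction; see Theorem 4.1 and Corollary 4.6). *Suppose that expected rewards, efforts and (virtual) costs are bounded, and that expected rewards and priors are given by oracles. Any algorithm can be converted, in time polynomial in $1/\varepsilon$ and the numbers of agents and actions, into an exactly Bayesian incentive compatible contract with the following guarantee.*

- *For every prior, its expected welfare is at least that of the algorithm minus $\varepsilon$.*
- *Alternatively, under nonincreasing elasticity and with negative payments allowed, its expected revenue is at least the algorithm's virtual welfare minus $\varepsilon$.*

Known reductions produce a monotone rule, which is not enough here. There is also a new difficulty: correcting one agent's action changes every other agent's incentive to obey.

We decouple the agents by providing all incentives for effort in a rare audit that they cannot detect. An agent's incentives then depend only on the distribution of his own recommendation, which we can set exactly. The actions used to audit one agent must in turn be incentivized for the others. A dimension argument shows that polynomially many rounds of improvement produce a set of audits that supports itself in this sense.

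### 1.2 Related Work

In the single-agent model of [1], Alon, Dütting, Li and Talgam-Cohen [2] characterize implementability by an integral monotonicity condition. They give an instance in which the virtual welfare maximizer violates it, and they study approximation by linear contracts.

Castiglioni, Chen, Li, Xu and Zuo [8] show that optimal deterministic limited-liability menus are hard to approximate, even for regular priors. They obtain a positive result when limited liability is dropped and the outcome matrix has full rank, and they ask whether either assumption alone can yield positive results. Theorem 3.1 gives one with no rank assumption.

Bernasconi, Castiglioni and Celli [5] give an additive PTAS for a single contract. Randomized menus can be optimized by linear programming [9]. The multi-agent extension [7] lists all profiles of types and actions. Bollini, Castiglioni and Marchesi [6] find a Myerson-style optimal mechanism for assigning one task with binary effort. Gottlieb and Moreira [11] give conditions under which limited liability makes a single contract optimal.

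That moral hazard can be costless with risk-neutral agents is a classic insight of Laffont and Tirole [14] and McAfee and McMillan [15], who later extended it to teams [16]. The form of our payment (3.1) is theirs. So is the idea that a monotone share yields incentive compatibility. They work with smooth models and impose sufficient conditions on the technology or on the solution. The positive half of Theorem 3.1 is a version of their argument that needs no condition on the technology. The converse, the exponential loss and the reduction are, to our knowledge, new.

Our reduction borrows distribution-preserving resampling from [13], and assignment problems with dual prices from [4, 12]. Our use of exchangeable samples follows the replicas of [12]. Dughmi, Hartline, Kleinberg and Niazadeh [10] obtain exact incentive compatibility for general type spaces. None of these works has hidden actions. Using rare secret recommendations to let agents monitor one another is an idea of Rahman [19]. We show how to find such recommendations efficiently among exponentially many profiles, in the presence of private types.

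## 2 Model

Section 2.1 defines instances and Section 2.2 defines contracts. Section 2.3 gives a running example, and Section 2.4 recalls the observable-action benchmark.

*Notation.* We write $[n]=\{0,\dots,n\}$, and $\mathrm{TV}$ for total variation distance.

### 2.1 Instances

There is a principal and there are $N$ agents, all risk-neutral. Agent $i$ takes a hidden action $a_i\in[n]$, where $n\ge1$. The action requires $\gamma_i(a_i)\ge0$ units of effort, and $\gamma_i(0)=0$. The principal takes a decision $y$ from a finite set, such as whom to hire or whether to launch a project.

The profile $(y,a)$ induces a distribution over finitely many observable outcomes. Each outcome gives the principal a net reward $r\in\mathbb R$. The expected reward $f(y,a)$ is an arbitrary function of the profile.

Agent $i$ has a private type $c_i$ and bears the cost $c_i\gamma_i(a_i)$. Types are independent. The prior $G_i$ has a positive continuous density $g_i$ on $C_i=(\underline c_i,\bar c_i)$, where $0\le\underline c_i<\bar c_i\le\infty$. We omit the index $i$ when it is clear.

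The model of [1] has one agent, no decision and nonnegative rewards. In it, action $0$ alone produces a null outcome of reward zero, and expected rewards increase with effort. We call such instances *basic*.

### 2.2 Contracts

We use the general contracts of Myerson [18]. The agents report their types. The principal then draws, possibly at random, a decision, a recommended action for each agent, and outcome-dependent payments. Each agent sees only his own recommendation before acting. Payments are assumed integrable under every unilateral deviation.

A deviation consists of a report $c'$ and a map $\sigma:[n]\to[n]$ from recommendations to actions.

- A contract is *incentive compatible* (IC) if no type gains in expectation from a deviation when the others are truthful and obedient.
- It is *individually rational* (IR) if every type's expected utility $U_i(c)$ is nonnegative.
- These properties hold *ex post* if they hold for each fixed profile of the others' reports, provided the others obey. Utility is still averaged over the outcome.

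An allocation rule is *implementable* if some IC contract uses it. A contract has *limited liability* if all its payments are nonnegative. We do not require this unless we say so.

Revenue is expected reward minus expected payments. We write $\mathrm{OPT}$ for the supremum of revenue over IC and IR contracts.

### 2.3 An Example

**Example 2.1** (Ladders). Let $z_1>\dots>z_n>0$ and $R_k=z_1+\dots+z_k$, with $R_0=0$. The *ladder* with these marginal returns is the following basic instance. Action $k$ requires $k$ units of effort. Action $0$ yields the null outcome. Action $k\ge1$ yields a success worth $R_n$ with probability $R_k/R_n$, and otherwise a failure worth $0$. Thus action $k$ has expected reward $R_k$, and marginal returns diminish.

Take $G(c)=(c+c^2)/2$ on $(0,1)$ and $(z_1,z_2,z_3)=(9/10,\,7/8,\,11/24)$. This prior is regular and has a log-concave density. Myerson's rule, defined below, assigns action $2$ to the types in $(1/4,1/2)$. These types must all receive the same expected payment.

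To keep a type near $1/2$ from dropping to action $1$, his contract must pay him nearly $4/7$ or more of each additional unit of expected reward. A type near $1/4$ can claim that contract. He then prefers action $3$, because the share exceeds $6/11$. So the rule is not implementable.

### 2.4 Relation to the Classic Setting

The virtual cost is $\varphi(c)=c+G(c)/g(c)$. Let $Q(u)=uG^{-1}(u)$, and let $\bar Q$ be its greatest convex minorant. The *ironed* virtual cost $\bar\varphi(c)$ is the right derivative of $\bar Q$ at $G(c)$. It is nonnegative and nondecreasing, and it equals $\varphi$ when $\varphi$ is nondecreasing.

*Myerson's rule* chooses a profile that attains the maximum in
$$\mathrm{MYE}=\mathbb E\Big[\max_{y,a}\Big\{f(y,a)-\sum_i\bar\varphi_i(c_i)\gamma_i(a_i)\Big\}\Big],$$
breaking ties in a fixed order. By [17], $\mathrm{MYE}$ is the optimal revenue when actions are observable and enforceable. The following standard lemma is proved in Appendix A.

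**Lemma 2.2.** *Consider an IC and IR contract, and let $\Gamma_i(c)$ be the expected effort of agent $i$ with type $c$. Then $U_i(c)=U_i(\bar c_i)+\int_c^{\bar c_i}\Gamma_i$, where $U_i(\bar c_i)\ge0$ denotes the limit at $\bar c_i$. The revenue equals*
$$\mathbb E\Big[f(y,a)-\sum_i\varphi_i(c_i)\gamma_i(a_i)\Big]-\sum_iU_i(\bar c_i).$$
*Replacing $\varphi_i$ by $\bar\varphi_i$ does not decrease this expression. In particular, $\mathrm{OPT}\le\mathrm{MYE}$.*

## 3 Characterization of the Priors for Which Hidden Action Is Free

**Theorem 3.1** (Dichotomy).

1. *Suppose every $G_i$ has nonincreasing elasticity. In any instance, let $(y^*,a^*)$ be Myerson's rule, and pay agent $i$*
$$c_i\gamma_i(a_i^*)+\int_{c_i}^{\bar c_i}\gamma_i\big(a_i^*(z,c_{-i})\big)\,dz+\frac{c_i}{\varphi_i(c_i)}\big(r-f(y^*,a^*)\big).\tag{3.1}$$
*This contract is ex post IC and IR, and its revenue is $\mathrm{OPT}=\mathrm{MYE}$.*

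2. *Suppose the elasticity of $G$ is not nonincreasing.*

   *(a) There is a ladder with four actions in which Myerson's rule is not implementable and $\mathrm{OPT}<\mathrm{MYE}$.*

   *(b) There are instances with $N$ agents, each with prior $G$ and four actions, in which $\mathrm{MYE}=\Omega(N)$ and $\mathrm{OPT}\le e^{-\Omega(N)}$ as $N\to\infty$. The constants depend only on $G$.*

Payment (3.1) is Myerson's payment plus a share of the gap between realized and expected reward. The share is
$$\frac{c}{\varphi(c)}=\frac{\eta(c)}{1+\eta(c)}\in(0,1).$$
The condition therefore says that agents with lower costs hold weakly larger shares. No payment is below $r_{\min}-r_{\max}$. Adding a constant thus implements the same rule with nonnegative payments, as the definition in [1] requires.

The elasticity is the derivative of $\log G(e^x)$ at $x=\log c$. It is nonincreasing exactly when $\log c$ has a log-concave distribution function. This holds whenever $\log c$ has a log-concave density [3], which covers the families listed in Section 1.1.

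### 3.1 Share Schedules

A *share schedule* is a continuous nonincreasing function $\alpha:C\to(0,\infty)$. Its *effective cost* is $q(c)=c/\alpha(c)$, which is continuous and strictly increasing.

**Lemma 3.2.** *Let $\alpha$ be a share schedule. Let $\mathcal L\subset\mathbb R\times\mathbb R_{\ge0}$ be a finite set of pairs $(\rho,\gamma)$, at least one of which has $\gamma=0$. For each $c$, let $(\rho(c),\gamma(c))$ maximize $\rho-q(c)\gamma$ over $\mathcal L$. Put*
$$U(c)=\int_c^{\bar c}\gamma(z)\,dz,\qquad p(c)=c\gamma(c)+U(c).$$
*Then for all $c,c'\in C$ and $(\rho,\gamma)\in\mathcal L$,*
$$p(c')+\alpha(c')\big(\rho-\rho(c')\big)-c\gamma\le U(c).$$

*Proof.* A maximizer at a strictly higher effective cost has weakly lower effort. So $\gamma(\cdot)$ is nonincreasing. If $\bar c=\infty$, then $q(c)\to\infty$ and $\gamma(c)$ is eventually zero. Hence $U$ is finite.

Fix $c'$ and define
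$$u(z)=\max_{(\rho,\gamma)\in\mathcal L}\big\{p(c')+\alpha(c')(\rho-\rho(c'))-z\gamma\big\}.$$
This function is convex and piecewise linear, and $u(c')=U(c')$. Except at finitely many points, $-u'(z)$ is the effort of every maximizer at effective cost $z/\alpha(c')$.

For $z>c'$ we have $q(z)\ge z/\alpha(c')$, so $\gamma(z)\le-u'(z)$ almost everywhere. For $z<c'$ both inequalities are reversed. Thus $U-u$ is nonincreasing to the left of $c'$ and nondecreasing to its right. It follows that $U\ge u$. ∎

### 3.2 Priors with Nonincreasing Elasticity

*Proof of Theorem 3.1(1).* The function $\alpha_i(c)=c/\varphi_i(c)$ is a share schedule with effective cost $\varphi_i$. In particular $\varphi_i$ is increasing, so $\bar\varphi_i=\varphi_i$.

Fix $i$ and the reports $c_{-i}$. Let $\mathcal L$ contain, for each profile $(y,a)$, the pair
$$\Big(f(y,a)-\sum_{h\ne i}\varphi_h(c_h)\gamma_h(a_h),\ \ \gamma_i(a_i)\Big).$$
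For each report of agent $i$, Myerson's rule selects a maximizer as in Lemma 3.2.

Suppose type $c$ reports $c'$, the rule selects $(y^*,a^*)$, and he plays $k$. Let $(\rho,\gamma)$ be the pair of the profile $(y^*,k,a^*_{-i})$. The others' actions are unchanged, so
$$\rho-\rho(c')=f(y^*,k,a^*_{-i})-f(y^*,a^*).$$
His utility under (3.1) is therefore the left side of the inequality in Lemma 3.2. Truthful and obedient play gives him the right side, which is nonnegative. This proves ex post IC and IR. Since $U_i(\bar c_i)=0$, Lemma 2.2 shows that the revenue is $\mathrm{MYE}$. ∎

### 3.3 All Other Priors

Throughout this subsection, the elasticity of $G$ is not nonincreasing. We do not assume that $G$ is regular. We first locate the conflict of Example 2.1 within $G$.

**Lemma 3.3.** *There are numbers $0<z_3<z_2$ and $d>0$, and compact intervals $I,I'\subset C$ of positive length, such that*

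- *$z_3+d\le\bar\varphi\le z_2-d$ on $I\cup I'$, and*
- *$c/z_3<c'/z_2$ for all $c\in I$ and $c'\in I'$.*

*Proof.* For $z>\underline c$, let $p(z)$ maximize $(z-p)G(p)$ over the closure of $C$. Then $\underline c<p(z)<z$. Adding the optimality inequalities for two values of $z$ shows that $p(\cdot)$ is nondecreasing. It tends to $\underline c$ as $z\downarrow\underline c$. It tends to $\bar c$ as $z\to\infty$, because for $p_0<p_1$ in $C$ we eventually have $(z-p_1)G(p_1)>zG(p_0)$.

Suppose that $p(z)/z$ were nonincreasing. Then $p(z)\le p(z')\le p(z)z'/z$ for $z<z'$, so $p(\cdot)$ would be continuous. Every $c\in C$ would equal $p(z)$ for some $z$, and the first-order condition would give $z=\varphi(c)$. Hence $c/\varphi(c)$ would be nonincreasing, contrary to our assumption.

So there are $z<z'$ such that $p=p(z)$ and $p'=p(z')$ satisfy $p/z<p'/z'$. In particular $p<p'$. By optimality, a line of slope $z$ supports $Q$ at $G(p)$, and therefore also supports $\bar Q$ there. The same holds for slope $z'$ at $G(p')$. Thus $z\le\bar\varphi\le z'$ on $(p,p')$.

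Put $z_3=z-d$ and $z_2=z'+d$, with $d>0$ so small that $z_3>0$ and $p/z_3<p'/z_2$. Choose $I$ and $I'$ inside $(p,p')$, sufficiently close to $p$ and $p'$ respectively. ∎

Consider the ladder with marginal returns $(2z_2,z_2,z_3)$. Let
$$S(c)=\max_k\{R_k-\bar\varphi(c)k\},\qquad m=\mathbb E[S(c)].$$
Then $m$ is the value of $\mathrm{MYE}$ for this ladder.

We also define a *team instance*. Each of $N$ agents has an independent copy of the ladder, and the principal observes every individual outcome. She decides whether to run the project, $y\in\{0,1\}$. Running it has a setup cost $N\kappa$, where $\kappa$ is chosen below. Thus
$$f(y,a)=y\Big(\sum_iR_{a_i}-N\kappa\Big).$$
We regard the ladder itself as the case $N=1$ and $\kappa=0$, with $y$ fixed at $1$.

For a given contract, let $P=\Pr[y=1]$ and $P_i(c)=\Pr[y=1\mid c_i=c]$. Define the loss on agent $i$ by
$$D_i=y\big(S(c_i)-R_{a_i}\big)+\bar\varphi(c_i)a_i.$$
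We always have $D_i\ge0$. By Lemma 3.3, $D_i\ge d$ whenever $c_i\in I\cup I'$ and $a_i\ne2y$.

**Lemma 3.4.** *There is a constant $\Lambda>0$, depending only on $G$, such that every IC contract satisfies, for every $i$,*
$$P/\Lambda\le\mathbb E[D_i]+\mathbb E\,|P_i(c_i)-P|.$$

In words, the principal must either lose on agent $i$ or make the whole project depend noticeably on his report.

*Proof.* Fix $c\in I$ and $c'\in I'$, and note that $c<c'$. Let $x$ be the probability that agent $i$ is recommended action $2$ when he reports $c'$.

Suppose he answers this recommendation with action $k\in\{1,2,3\}$. His choice affects only his own success probability, which is proportional to $R_k$. Hence this recommendation contributes $\theta R_k+\beta$ to his expected payment, for constants $\theta,\beta$ that do not depend on $k$. Type $c'$ does not prefer action $1$, so $\theta z_2\ge xc'$.

Let $\zeta>0$ be the minimum of $c'z_3/z_2-c$ over $I\times I'$. Type $c$ can report $c'$, play $3$ when told to play $2$, and otherwise obey. Therefore
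$$U(c)\ \ge\ U(c')+(c'-c)\Gamma(c')+\theta z_3-xc\ \ge\ U(c')+(c'-c)\Gamma(c')+x\zeta.$$
Type $c'$ can report $c$ and obey, so $U(c')\ge U(c)-(c'-c)\Gamma(c)$. Together these give
$$x\zeta\le(c'-c)\big(\Gamma(c)-\Gamma(c')\big).\tag{3.2}$$

For any type $v$, let
$$e(v)=\Pr[a_i\ne2y\mid c_i=v]+|P_i(v)-P|.$$
Then $|\Gamma(v)-2P|\le3e(v)$ and $x\ge P-e(c')$. Substituting in (3.2) gives
$$\zeta P\le(\zeta+3\max I')\big(e(c)+e(c')\big).$$
Average this over $c$ and $c'$ drawn from $G$ conditioned on $I$ and $I'$. Both intervals have positive probability, and on both of them $\Pr[a_i\ne2y\mid c_i]\le\mathbb E[D_i\mid c_i]/d$. The lemma follows. ∎

*Proof of Theorem 3.1(2).* In the ladder, $P=P_1(c)=1$. So every IC contract has $\mathbb E[D_1]\ge1/\Lambda$. Myerson's rule has $D_1=0$ and is therefore not implementable. Lemma 2.2 gives
$$0\le\mathrm{OPT}\le m-1/\Lambda.$$
This proves (a).

For (b), set $\kappa=m-1/(2\Lambda)$, which is positive. Always running the project shows that $\mathrm{MYE}\ge N/(2\Lambda)$.

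Now take any IC and IR contract. By Lemmas 2.2 and 3.4, its revenue is at most
$$\mathbb E\Big[y\sum_i(S(c_i)-\kappa)\Big]-\sum_i\mathbb E[D_i]\ \le\ \mathbb E\Big[y\sum_i\big(S(c_i)-\kappa-1/\Lambda\big)\Big]+\sum_i\mathbb E\,|P_i(c_i)-P|.$$

Let $h_i(c)$ be the sign of $P_i(c)-P$, minus the mean of that sign. Both $h_i(c_i)$ and $P_i(c_i)-P$ have mean zero, so
$$\mathbb E\,|P_i(c_i)-P|=\mathbb E[P_i(c_i)h_i(c_i)]=\mathbb E[y\,h_i(c_i)].$$
Put $Z_i=S(c_i)-\kappa-1/\Lambda+h_i(c_i)$. The revenue is then at most
$$\mathbb E\Big[y\sum_iZ_i\Big]\le\mathbb E\Big[\max\Big\{0,\sum_iZ_i\Big\}\Big].$$

The $Z_i$ are independent and have mean $-1/(2\Lambda)$. They are bounded by a constant that depends only on $G$. By Hoeffding's inequality, the last expectation is $O(N)e^{-\Omega(N)}=e^{-\Omega(N)}$. ∎

### 3.4 Limited Liability

Theorem 3.1 settles implementability with or without limited liability. For uniform costs, [1] also obtains the revenue $\mathrm{MYE}$ with nonnegative payments, provided the highest types are left idle. This stronger property is rare.

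**Proposition 3.5.** *Let $G$ have bounded support and nonincreasing elasticity. Consider the basic instances in which Myerson's rule assigns action $0$ with positive probability. The supremum of revenue under limited liability equals $\mathrm{MYE}$ in all of them if and only if $G(c)=(c/\bar c)^\eta$ for a constant $\eta>0$.*

*Proof.* The priors of this form are exactly those with constant elasticity. For them, $\alpha=c/\varphi(c)$ is constant. Paying $\alpha r$ induces Myerson's rule and gives the highest types zero utility. By Lemma 2.2 it earns $\mathrm{MYE}$.

Otherwise there are types $v_2<v_1$ with $v_2/\varphi(v_2)>v_1/\varphi(v_1)$. Take the ladder with $z_1=\varphi(v_1)$ and $z_2=\varphi(v_2)$. Myerson's rule assigns action $2$ below $v_2$, action $1$ between $v_2$ and $v_1$, and action $0$ above $v_1$.

Suppose the revenues of a sequence of limited-liability contracts tend to $\mathrm{MYE}$. By Lemma 2.2, $U(\bar c)\to0$. Moreover, along a subsequence, almost every type is recommended Myerson's action with probability tending to one. The expected payment $c\Gamma(c)+U(c)$ then tends to $v_1+v_2$ for almost every $c<v_2$.

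Define $x,\theta,\beta$ for the report $c$ as in Lemma 3.4. Obedience gives $\theta z_2\ge xc$. Also $\beta\ge0$, because $\beta$ is the contribution of the payment for failure. So the expected payment is at least $xc(z_1+z_2)/z_2$. As $x\to1$ and $c\uparrow v_2$, this bound tends to $v_2z_1/z_2+v_2>v_1+v_2$, a contradiction. ∎

## 4 Applying the Characterization: A Black-Box Reduction

Fix a share schedule $\alpha_i$ for each agent, with effective cost $q_i$. An *algorithm* $\mathcal A$ is any randomized map from type profiles to profiles $(y,a)$. Its value is
$$W(\mathcal A)=\mathbb E\Big[f(y,a)-\sum_iq_i(c_i)\gamma_i(a_i)\Big].$$
The value of a contract is defined in the same way. For $\alpha_i\equiv1$ the value is welfare, and for $q_i=\varphi_i$ it is virtual welfare.

We assume that the instance is bounded, and normalize so that $|f|\le1$, $\gamma_i\le1$ and $q_i\le1$. The efforts are given explicitly. We have oracles for $\mathcal A$ and $f$, and for $G_i$, $q_i$ and their inverses. An oracle call, a real arithmetic operation or comparison, and a uniform random draw each take unit time.

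**Theorem 4.1** (Black-box reduction). *Under these assumptions, for every algorithm $\mathcal A$ and every $\varepsilon\in(0,1)$, a randomized procedure constructs a contract with the following properties.*

1. *For every outcome of the construction, the contract is exactly IC and IR, and $U_i(\bar c_i)=0$ for all $i$.*
2. *In expectation over the construction, its value is at least $W(\mathcal A)-\varepsilon$.*
3. *Constructing it and running it take time $\mathrm{poly}(N,n,1/\varepsilon)$.*

Section 4.1 defines a class of implementable single-agent rules. Section 4.2 brings one agent's recommendations close to such a rule. Section 4.3 finds the audits, and Section 4.4 assembles the contract.

**Parameters and discretization.** Let $\delta\in(0,1)$ be a small parameter, fixed at the end. Put $K=\lceil1/\delta\rceil$ and $J=K\lceil3Mn/\delta\rceil$, where the integer $M\ge(n+1)/\delta^2$ satisfies
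$$2KJ(n+2)\exp\!\big(-2M\delta^2/(n+1)^2\big)\le\delta.\tag{4.1}$$
Since $J$ is linear in $M$, some $M=\mathrm{poly}(n,1/\delta)$ suffices.

Partition each $C_i$ into $J$ equally likely intervals, called *cells*. Group consecutive cells into $K$ equally likely *blocks*. Let $q_{i,j}$ be the effective cost at the median of cell $j$.

A *grid algorithm* maps profiles of cells randomly to profiles $(y,a)$. We compute its value $W$ with independent uniform cells and effective costs $q_{i,j}$. The oscillations of $q_i$ over the cells sum to at most one. So using the true effective costs instead changes the value by at most $N/J$.

Our first grid algorithm, $\mathcal B_0$, draws a fresh type from each given cell and runs $\mathcal A$. It satisfies $W(\mathcal B_0)\ge W(\mathcal A)-N/J$.

### 4.1 Menu Rules

Fix an agent $i$. A *context* is a tuple $b=(y,a_{-i})$. Its *reward vector* $w^b\in\mathbb R^{n+1}$ has entries $w^b_k=f(y,k,a_{-i})$. Define
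$$B(b,q)=\max_k\{w_k^b-q\gamma(k)\},$$
and let $\mathrm{br}(b,q)$ be the smallest maximizer. For $q\ge0$, the function $B(b,\cdot)$ is convex and $1$-Lipschitz, has at most $n$ kinks, and takes values in $[-1,1]$.

A *menu* consists of lists $\mathcal S_1,\dots,\mathcal S_K$ of $M$ contexts each, and prices $H_1,\dots,H_K$. Let $\hat V_s(q)$ be the average of $B(b,q)$ over $b\in\mathcal S_s$. A *menu rule* $x$ treats type $c$ as follows:

1. Select an index $s(c)$ that maximizes $\hat V_s(q(c))-H_s$.
2. Draw $b$ uniformly from $\mathcal S_{s(c)}$.
3. Recommend $\mathrm{br}(b,q(c))$.

We write $x(c)$ for the distribution of the recommendation. We write $\mathrm{supp}(x)$ for the set of actions recommended with positive probability when $c\sim G$.

**Lemma 4.2.** *For every menu rule there is a function $\beta$ with the following property. Suppose that after report $c'$, draw $b$ and action $k$, the agent receives $\beta(c')+\alpha(c')w^b_k$. Then truthful and obedient play is optimal, even if he sees $b$. It gives type $c$ utility $\int_c^{\bar c}\Gamma$, where $\Gamma$ is the rule's expected effort.*

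*Proof.* For each index $s$ and each map $\sigma$ from contexts to actions, put in $\mathcal L$ the pair
$$\Big(\mathbb E_{b\in\mathcal S_s}\big[w^b_{\sigma(b)}\big]-H_s,\ \ \mathbb E_{b\in\mathcal S_s}\big[\gamma(\sigma(b))\big]\Big).$$
The menu rule selects a maximizer of $\rho-q(c)\gamma$ over $\mathcal L$. With $p$ and $\rho$ as in Lemma 3.2, set
$$\beta(c)=p(c)-\alpha(c)\big(\rho(c)+H_{s(c)}\big).$$
If type $c$ reports $c'$ and plays according to $\sigma$, his utility is the left side of the inequality in Lemma 3.2, for the pair given by $s(c')$ and $\sigma$. Truthful and obedient play gives the right side. ∎

### 4.2 Improving One Agent

**Lemma 4.3.** *Given a grid algorithm $\mathcal B$ and an agent $i$, we can construct a menu rule $x$ for $i$ and a grid algorithm $\mathcal B'$, using $KM$ calls to $\mathcal B$ and polynomial time. The contexts in the menu come from outputs of $\mathcal B$. The following always hold.*

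*(a) $\mathcal B'$ calls $\mathcal B$ once and changes only agent $i$'s action in the output. His new action lies in $\mathrm{supp}(x)$.*

*(b) For $h\ne i$, the distribution of $a_h$ given agent $h$'s cell is the same under $\mathcal B'$ and $\mathcal B$.*

*With probability at least $1-\delta$, the following also hold.*

*(c) $W(\mathcal B')\ge W(\mathcal B)-9\delta$.*

*(d) $\mathbb E_c\,\mathrm{TV}(\mu(c),x(c))\le4\delta$, where $\mu(c)$ is the distribution of $a_i$ under $\mathcal B'$ given the cell of $c$.*

*Proof.* Write $q_j$ for $q_{i,j}$.

**The menu.** Let $\mathcal D_s$ be the distribution of the context output by $\mathcal B$ when agent $i$'s cell is uniform in block $s$ and all other cells are uniform. Let $\mathcal S_s$ consist of $M$ independent samples from $\mathcal D_s$.

Find a map $\pi$ from cells to blocks that takes each value $J/K$ times and, subject to this, maximizes $\sum_j\hat V_{\pi(j)}(q_j)$. This is an assignment problem. Its dual gives prices $H_s$ such that $\pi(j)$ maximizes $\hat V_s(q_j)-H_s$ for every $j$.

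**The rule.** Let $\hat V=\max_s(\hat V_s-H_s)$. It is a maximum of at most $K(Mn+1)$ linear functions. Hence $\hat V$ and the sampled functions $B(b,\cdot)$ have at most $3KMn\le\delta J$ kinks in total. Call a cell *good* if its image under $q$ contains none of these kinks. At most a $\delta$ fraction of the cells are not good.

On the image of a good cell $j$, both $\hat V$ and $\hat V_{\pi(j)}-H_{\pi(j)}$ are linear. The first is at least the second, and they agree at the interior point $q_j$. So they agree throughout. For each sampled $b$, the action $\mathrm{br}(b,\cdot)$ is also constant there.

We may therefore define $x$ by setting $s(c)=\pi(j)$ on each good cell $j$, and taking the smallest maximizing index elsewhere. This rule is piecewise constant. It changes only at cell boundaries and at preimages of kinks.

**The new algorithm.** Given agent $i$'s cell $j$, the algorithm $\mathcal B'$ does the following:

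1. Draw $j'$ uniformly from block $\pi(j)$, and run $\mathcal B$ with $j'$ in place of $j$. Let $b$ be the resulting context.
2. Replace agent $i$'s action by $\mathrm{br}(b,q_j)$.
3. If this action is outside $\mathrm{supp}(x)$, replace it by a fixed element of $\mathrm{supp}(x)$.

Property (a) is immediate. If $j$ is uniform, then $j'$ is uniform and independent of the other cells. This gives (b).

**Accuracy.** Let $V_s(q)=\mathbb E_{b\sim\mathcal D_s}B(b,q)$. By Hoeffding's inequality and (4.1), with probability at least $1-\delta$ the following hold for all $s$, $j$ and $k$:

- $|\hat V_s(q_j)-V_s(q_j)|\le\delta$.
- The probabilities of the event $\mathrm{br}(b,q_j)=k$ under $\mathcal S_s$ and $\mathcal D_s$ differ by at most $\delta/(n+1)$.

Assume this from now on. Let $\mathcal B''$ be $\mathcal B'$ without step 3. Let $Z$ be the other agents' total expected effective cost of effort. By (b), it is the same under $\mathcal B$ and $\mathcal B''$. Then
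$$W(\mathcal B'')+Z=\frac1J\sum_jV_{\pi(j)}(q_j).$$

Let $\pi_0(j)$ be the block containing $j$. Run $\mathcal B$ with a uniform cell $j'$ for agent $i$, obtaining a context $b$. Independently draw $j$ uniformly from the block of $j'$. Since $\mathbb E|q_j-q_{j'}|\le1/K\le\delta$,
$$W(\mathcal B)+Z\le\mathbb E\,B(b,q_{j'})\le\mathbb E\,B(b,q_j)+\delta=\frac1J\sum_jV_{\pi_0(j)}(q_j)+\delta.$$
The map $\pi_0$ is feasible for the assignment problem. Optimality of $\pi$ and accuracy of the estimates give $W(\mathcal B'')\ge W(\mathcal B)-3\delta$.

On a good cell, the distribution of $a_i$ under $\mathcal B''$ is within $\delta$ of $x(c)$ in total variation. Averaged over all types, the distance is at most $2\delta$. For almost every $c$, the distribution $x(c)$ is concentrated on $\mathrm{supp}(x)$. So step 3 changes the action with probability at most $2\delta$. Each change affects the objective by at most $3$. This proves (c) and (d). ∎

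### 4.3 Finding the Audits

Start from $\mathcal B_0$ and perform $T=N(n+1)+2$ rounds. In each round, apply Lemma 4.3 to agents $1,\dots,N$ in order. Let $x_i^\ell$ be agent $i$'s menu rule in round $\ell$, and let $\mathcal B^*$ be the final grid algorithm. Each algorithm calls its predecessor only once, so all of them run in polynomial time.

Lemma 4.2 asks us to pay according to the reward vectors of sampled contexts. The next lemma expresses these vectors through contexts whose actions the other agents' own rules recommend.

**Lemma 4.4.** *There is a round $\tau<T$ with the following properties. Let $\mathcal T_i$ be the set of contexts sampled for agent $i$ after round $\tau$.*

1. *For every context $b$ sampled for agent $i$ in a round $\ell\ge\tau$, there are coefficients $\lambda_{b,b'}$ with*
$$w^b=\sum_{b'\in\mathcal T_i}\lambda_{b,b'}\,w^{b'}.$$
2. *In every context of $\mathcal T_i$, the action of each agent $h\ne i$ lies in $\mathrm{supp}(x_h^\ell)$ for some $\ell\ge\tau$.*

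*Proof.* Let $L_i^\ell$ be the span of the reward vectors sampled for agent $i$ in rounds $\ell,\dots,T$. These spaces shrink weakly as $\ell$ grows. The sum $\sum_i\dim L_i^\ell$ lies in $\{0,\dots,N(n+1)\}$. By the choice of $T$, it takes the same value in two consecutive rounds $\tau$ and $\tau+1$. Then $L_i^\tau=L_i^{\tau+1}$ for all $i$, which is the first property.

Consider a context sampled in a round $\ell>\tau$. By Lemma 4.3(a), agent $h$'s action in it was set by his most recent improvement step. That step took place in round $\ell$ or round $\ell-1\ge\tau$. This gives the second property. ∎

The round $\tau$ and the coefficients can be found by Gaussian elimination.

### 4.4 The Contract

We need one more tool, which corrects the distribution of a recommendation exactly.

**Lemma 4.5.** *Let $X$ be a known distribution on $[n]$, and let $k_1,\dots,k_M$ be independent samples from an unknown distribution $\mu$. From these samples we can efficiently draw $\hat k$ whose distribution is exactly $X$, such that*
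$$\Pr[\hat k\ne k_1]\le\mathrm{TV}(\mu,X)+\sqrt{(n+1)/M}.$$

*Proof.* Let $\hat\mu$ be the empirical distribution of all $M$ samples. Compute a maximal coupling of $\hat\mu$ and $X$. Draw $\hat k$ from this coupling conditioned on its first coordinate being $k_1$.

By exchangeability, $k_1$ has distribution $\hat\mu$ conditional on $\hat\mu$. So, conditional on $\hat\mu$, the output has distribution $X$ and differs from $k_1$ with probability $\mathrm{TV}(\hat\mu,X)$. Finally,
$$\mathbb E\,\mathrm{TV}(\hat\mu,\mu)\le\sum_k\sqrt{\mu_k/M}\le\sqrt{(n+1)/M}.\qquad∎$$

**Target rules.** Agent $i$'s target rule $X_i$ first draws a round $\ell$. With probability $1-\delta$ it takes $\ell=T$, and otherwise it takes $\ell$ uniform in $\{\tau,\dots,T\}$. It then follows $x_i^\ell$. Let $\beta_i$ be the same mixture of the functions given by Lemma 4.2.

Let $Y_0$ be the set of decisions that appear in $\bigcup_i\mathcal T_i$. For $b'=(y,a_{-i})\in\mathcal T_i$, define
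$$\nu_i(b')=\frac1{|Y_0|}\prod_{h\ne i}\Pr_{c_h\sim G_h}\big[X_h(c_h)\text{ recommends }a_h\big].$$
This is positive by Lemma 4.4(2). All rules are piecewise constant with polynomially many breakpoints. So $\nu_i$ and $\beta_i$ can be computed exactly with the oracles.

**Definition of the contract.** On reports $c$, the principal pays each agent $\beta_i(c_i)$. She secretly chooses one of two branches.

- *Production, with probability $1-\delta$.* Run $\mathcal B^*$ on the reported cells to obtain $(y,a)$, and take decision $y$. For each $i$, run $\mathcal B^*$ another $M-1$ times, with agent $i$'s reported cell and fresh uniform cells for the others. Apply Lemma 4.5 to his $M$ actions, with $k_1=a_i$ and target $X_i(c_i)$. Recommend the result.

- *Audit, with probability $\delta$.* Draw $y$ uniformly from $Y_0$. Independently for each $i$, run $X_i(c_i)$, which draws a context $b$ from a menu and recommends an action. If the decision and the others' actual recommendations form a context $b'\in\mathcal T_i$, pay agent $i$ the additional amount
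$$\frac{\alpha_i(c_i)\,\lambda_{b,b'}}{\delta\,\nu_i(b')}\cdot r.$$

*Proof of Theorem 4.1.*

**Incentives.** Fix any outcome of the construction. Suppose the others are truthful and obedient, while agent $i$ has type $c$ and uses the deviation $(c',\sigma)$.

The others' reported cells are independent and uniform. So in production his $M$ actions are independent and identically distributed. By Lemma 4.5, his recommendation has distribution exactly $X_i(c')$. It has the same distribution in an audit.

In an audit, the actual context is independent of his own draw $b$ and his recommendation $k$. It equals $b'\in\mathcal T_i$ with probability $\nu_i(b')$. His expected audit payment is therefore
$$\delta\,\mathbb E\Big[\sum_{b'\in\mathcal T_i}\nu_i(b')\,\frac{\alpha_i(c')\lambda_{b,b'}}{\delta\,\nu_i(b')}\,w^{b'}_{\sigma(k)}\Big]=\alpha_i(c')\,\mathbb E\big[w^b_{\sigma(k)}\big].$$
His total expected utility is thus
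$$\beta_i(c')+\mathbb E\big[\alpha_i(c')\,w^b_{\sigma(k)}-c\,\gamma_i(\sigma(k))\big],$$
where $(b,k)$ is drawn as in $X_i(c')$.

This is a mixture of the utilities in Lemma 4.2 for the rules $x_i^\ell$, with weights that do not depend on the report. Truthful and obedient play maximizes every term. It gives utility $\int_c^{\bar c_i}\Gamma_i$. This proves part 1.

**Value.** With probability at least $1-NT\delta$, properties (c) and (d) hold in all $NT$ applications of Lemma 4.3. In that event, running $\mathcal B^*$ on the cells of the true types has value at least
$$W(\mathcal A)-2N/J-9NT\delta.$$

By (b), the steps that follow agent $i$'s last improvement do not change the distribution of his action given his cell. On average this distribution is within $4\delta$ of $x_i^T$, and hence within $5\delta$ of $X_i$. By Lemma 4.5, production changes his action with probability at most $6\delta$. So the contract departs from the output of $\mathcal B^*$ with probability at most $(6N+1)\delta$.

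The objective always lies in $[-N-1,1]$. The total expected loss is therefore at most
$$2N/J+9NT\delta+(N+2)(6N+1+NT)\delta=O(N^3n\delta).$$
Choose $\delta$ to be a sufficiently small constant multiple of $\varepsilon/(N^3n)$. This proves part 2. All parameters are then polynomial in $N$, $n$ and $1/\varepsilon$, which proves part 3. ∎

### 4.5 Computational Implications

**Corollary 4.6.** *In the bounded oracle model above, any algorithm $\mathcal A$ yields each of the following in time $\mathrm{poly}(N,n,1/\varepsilon)$.*

1. *For arbitrary priors with $\bar c_i\le1$: an IC limited-liability contract whose expected welfare is at least that of $\mathcal A$ minus $\varepsilon$.*
2. *For priors with nonincreasing elasticity and $\varphi_i\le1$: an IC and IR contract whose expected revenue is at least the virtual welfare of $\mathcal A$ minus $\varepsilon$.*

*Proof.* For part 1, take $\alpha_i\equiv1$. The payments of the constructed contract are bounded, so adding a constant makes them nonnegative. This affects neither incentives nor welfare, although the principal may run a deficit. For part 2, take $\alpha_i(c)=c/\varphi_i(c)$ and apply Lemma 2.2. ∎

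By Theorem 3.1(2), the condition on elasticity cannot be dropped from part 2, even with unlimited computation.

As an application, consider teams with submodular rewards. Sviridenko, Vondrák and Ward [20, Theorem 3.1] consider a nonnegative monotone submodular function $F$, a linear function $L$ and a matroid. For every fixed $\varepsilon>0$, they find in polynomial time a base $S$ that, with high probability, satisfies
$$F(S)+L(S)\ge(1-1/e)F(O)+L(O)-O(\varepsilon)\hat v$$
for every base $O$. Here $\hat v$ is the largest absolute value of $F$ or $L$ on a singleton.

**Corollary 4.7.** *Under the assumptions of Corollary 4.6(2), suppose there is no decision $y$. Let $f(a)=F(\{(i,a_i):a_i\ne0\})$, where $F$ is monotone submodular, takes values in $[0,1]$, and is given by a value oracle. For every fixed $\varepsilon>0$, we can construct in polynomial time an IC and IR contract with expected revenue at least*
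$$\mathbb E\Big[\max_a\Big\{(1-1/e)f(a)-\sum_i\varphi_i(c_i)\gamma_i(a_i)\Big\}\Big]-\varepsilon.$$

*Proof.* Action profiles are the bases of a partition matroid on the pairs $(i,k)$, where the pairs $(i,0)$ add nothing to $F$. Give $(i,k)$ the weight $-\varphi_i(c_i)\gamma_i(k)$, so that $\hat v\le1$. Let $\mathcal A$ run the algorithm of [20] repeatedly and keep the best result, which makes the failure probability negligible. Now apply Corollary 4.6(2). ∎

Up to $\varepsilon$, this is what a computationally unbounded principal who observes every action would earn if rewards were scaled by $1-1/e$.

## 5 Conclusion

Whether Myerson's rule survives hidden action in every instance depends on one property of the prior. Under nonincreasing elasticity, with negative payments allowed, hidden action costs no revenue. In bounded instances it also adds no computational obstacle beyond maximizing virtual welfare. For every other prior with a positive continuous density, it can destroy all but an exponentially small fraction of the revenue.

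Two questions remain. First, the audit payments in Theorem 4.1 may be exponentially large, and we do not know whether an exact reduction exists with polynomially bounded payments. Second, when the elasticity is not nonincreasing, we have shown that Myerson's benchmark is out of reach, but we have not described the optimal contract.

## A The Virtual Welfare Bound

*Proof of Lemma 2.2.* An agent can misreport and then obey. So for all $c$ and $c'$,
$$U(c)\ge U(c')+(c'-c)\Gamma(c').$$
Hence $U$ is convex with subgradient $-\Gamma$, and $\Gamma$ is nonincreasing. By IR, the limit $U(\bar c)$ is nonnegative. This gives the formula for $U$.

The expected payment to type $c$ is $c\Gamma(c)+U(c)$. Exchanging the order of integration,
$$\mathbb E[c\Gamma(c)+U(c)]=U(\bar c)+\int_C\big(cg(c)+G(c)\big)\Gamma(c)\,dc=U(\bar c)+\mathbb E[\varphi(c)\Gamma(c)].$$
Summing over agents gives the formula for revenue.

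Finally, for every $p\in C$,
$$\int_{\underline c}^p\varphi\,dG=Q(G(p))\ge\bar Q(G(p))=\int_{\underline c}^p\bar\varphi\,dG.$$
The inequality extends to $p=\bar c$ by taking limits. Since $\Gamma$ is nonnegative and nonincreasing, it is a nonnegative mixture of indicators of such initial intervals. Hence $\mathbb E[\varphi\Gamma]\ge\mathbb E[\bar\varphi\Gamma]$. ∎
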